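\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,url}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}

\title{Recovery of planted influential nodes:\\ a short proof by weighted degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elkin, Pong and Vavasis proved that a linear program recovers the influencers
planted in a noisy random bipartite network, except with exponentially small
probability. We give a simpler proof of this theorem. The receivers are weighted
so that all influencers have the same expected weighted degree. One Chernoff bound
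per sender and an average of the constraints then yield both optimality and
uniqueness. The proof gives explicit constants and covers a wider range of
parameters. We also reprove their theorem on the cascade model, treating the
integer problem and its relaxation with a single exchange.
\end{abstract}

\section{Planted influence in social networks}

Suppose that a message can be handed to only $k$ members of a social network, who
then pass it along. Which members should be chosen to reach the largest audience?
Kempe, Kleinberg and Tardos \cite{KKT} showed that this problem is NP-hard and
that a greedy method approximates the optimum within a constant factor.

Elkin, Pong and Vavasis \cite{EPV} showed that convex relaxation can do better on
networks with planted structure. In their generative model, each of $k$ interest
groups has one influencer, who is hidden by subordinate senders and random arcs.
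Their main theorem about this model \cite[Theorem~3]{EPV} says that, with high
probability, the influencers form the unique solution of a linear program.
Guarantees of this kind are also known for planted cliques and dense subgraphs
\cite{Ames}, and the typical performance of the coverage relaxation on random
instances has been studied in \cite{TMH}. We know of no proof of the theorem other
than the original one.

That proof has two stages. The first derives deterministic conditions for recovery
by constructing four Karush--Kuhn--Tucker (KKT) multipliers, with a further
complementarity argument for uniqueness. The second checks the conditions by
estimating three different families of random counts and then ratios of these
counts.

We work instead with one number per sender, its weighted degree. Recovery follows
as soon as the influencers have the $k$ largest weighted degrees. We normalize the
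weights so that the expected weighted degree is the same number $\mu$ for every
influencer, whatever the size of its group. For a subordinate it is then at most
$0.4\mu$. Each weighted degree is a sum of independent terms in $[0,1]$, so a
Chernoff bound finishes the proof. The deterministic conditions of \cite{EPV} are
not needed. Since the original theorem also asserts that they hold, we read them
off at the end, with no further probabilistic estimate.

Several ingredients come from earlier work. Our inequality \eqref{eq:average} is
weak duality, in the form of the Lagrangian bound for maximal covering; see, e.g.,
Galv\~ao and ReVelle \cite{GR}. Our weights are a group-by-group rescaling of the
multiplier $\lambda$ of \cite{EPV}, where it is already observed, inside the KKT
argument, that separating the weighted degrees suffices. What we add is the
normalization and the use of concentration directly on these degrees.

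Section~\ref{sec:det} contains this proof. Section~\ref{sec:prob} applies weighted
degrees to the cascade model. Both sections are self-contained.

\section{Deterministic graph model}
\label{sec:det}

Here every arc delivers its message. The network is a bipartite graph with arcs
from a set $V_1$ of {\em senders} to a set $V_2$ of {\em receivers}. Let
$A_{ij}=1$ if there is an arc from $i$ to $j$, and $A_{ij}=0$ otherwise. The
senders are partitioned into groups $L_1,\ldots,L_k$, where $L_l$ consists of an
{\em influencer} $a_l$ and $r_l$ {\em subordinates}. The receivers are partitioned
into $G_0,G_1,\ldots,G_k$. For $l=1,\ldots,k$, write $n_l=|G_l|\ge1$, and let
$n_{\min}$ be the least of these numbers. The following is assumed throughout.
\begin{itemize}
\item[\bf A1] The influencer $a_l$ is adjacent to all of $G_l$, for
$l=1,\ldots,k$, and no influencer has a neighbor in $G_0$.
\end{itemize}
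The problem of reaching the most receivers with $k$ senders has the relaxation
\begin{equation}\label{eq:LP}
\begin{array}{rl}
\max\limits_{\bx,\bt} & \one^T\bt\\
{\rm s.t.} & \bt\le A^T\bx,\quad \zero\le\bt\le\one,\\
           & \one^T\bx=k,\quad \zero\le\bx\le\one.
\end{array}
\end{equation}
Let $\bx^*$ be the indicator vector of the influencers, and let
$\bt^*=\min\{\one,A^T\bx^*\}$, the indicator vector of $V_2\setminus G_0$. Given
weights $\bw$ on the receivers, we call the entries of $\bd=A\bw$ the
{\em weighted degrees} of the senders.

\begin{theorem}\label{thm:degree}
Let $\bw\in[0,1]^{V_2}$ equal $1$ on $G_0$ and $0$ on every receiver adjacent to
two or more influencers. If every influencer has larger weighted degree than every
subordinate, then \eqref{eq:LP} has the unique solution $(\bx^*,\bt^*)$.
\end{theorem}

\begin{proof}
Averaging the two upper bounds on $t_j$ gives $t_j\le(1-w_j)+w_j(A^T\bx)_j$. At
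$(\bx^*,\bt^*)$ this is an equality, whether $j$ is adjacent to no influencer, to
one, or to several. Hence every feasible point satisfies
\begin{equation}\label{eq:average}
\one^T\bt-\one^T\bt^*\le\bd^T(\bx-\bx^*).
\end{equation}
If $\bx\ne\bx^*$, then $\bx$ arises from $\bx^*$ by moving mass from influencers
to subordinates, so the right side is negative. If $\bx=\bx^*$, then
$\bt\le\bt^*$, and only $\bt=\bt^*$ is optimal.
\end{proof}

We next recall the deterministic conditions of \cite{EPV}. They concern networks
with two more properties, for $l=1,\ldots,k$.
\begin{itemize}
\item[\bf A2] There is a nonempty set $H_l\subseteq G_l$ with no neighbor outside
$L_l$.
\item[\bf A3] For some $\beta_l\in(0,1)$, each subordinate in $L_l$ has at most
$\beta_l|H_l|$ neighbors in $H_l$.
\end{itemize}
Put $\theta_l=|H_l|/n_l$ and $\rho=\min_l\theta_l/\max_l\theta_l$, and let $z_b$
be the number of neighbors of a subordinate $b$ in $G_0$. The conditions are
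\begin{equation}\label{eq:EPV}
\beta_l<\rho/2\quad\mbox{and}\quad z_b\le n_{\min}\theta_l\rho/2
\qquad\mbox{for all $l$ and all subordinates $b\in L_l$.}
\end{equation}
The next result contains \cite[Theorem~2]{EPV}. It will not be used later, but it
shows the choice of weights in a setting without randomness.

\begin{theorem}\label{thm:noise}
Assume {\bf A1}--{\bf A3} and let $h=\min_l|H_l|$. If $z_b<(1-\beta_l)h$ for all
$l$ and all subordinates $b\in L_l$, and in particular if \eqref{eq:EPV} holds,
then \eqref{eq:LP} has the unique solution $(\bx^*,\bt^*)$.
\end{theorem}

\begin{proof}
Put weight $h/|H_l|$ on $H_l$, weight $1$ on $G_0$ and weight $0$ elsewhere. Each
influencer has weighted degree $h$, and a subordinate $b\in L_l$ has
$d_b\le\beta_lh+z_b<h$, so Theorem~\ref{thm:degree} applies. Under \eqref{eq:EPV}
we have $\beta_l<1/2$ and $z_b\le n_{\min}\min_m\theta_m/2\le h/2$.
\end{proof}

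The noiseless result \cite[Theorem~1]{EPV} is the case $H_l=G_l$,
$G_0=\emptyset$.

We now come to the generative model of \cite{EPV}. Fix the group sizes and
parameters $q,s>0$, and write $r=|V_1|$ and $r_{\min}=\min_lr_l$. Arcs are present
independently, with the following probabilities for $l=1,\ldots,k$:
\begin{enumerate}
\item $1$, from $a_l$ to a receiver in $G_l$;
\item $sr_{\min}/r_l$, from a subordinate in $L_l$ to a receiver in $G_l$;
\item $q/r$, from a sender outside $L_l$ to a receiver in $G_l$;
\item $sr_{\min}/r$, from any subordinate to a receiver in $G_0$.
\end{enumerate}
There are no other arcs. Thus {\bf A1} holds, and each $z_b$ has mean
$\zeta=sr_{\min}|G_0|/r$.

We use a standard Chernoff bound. If $X$ is a sum of independent variables
$X_j\in[0,1]$ and $\E X\le\mu$, then
\begin{equation}\label{eq:chernoff}
\Pr\big(|X-\E X|\ge\delta\mu\big)\le2e^{-\delta^2\mu/4}\qquad(0<\delta\le1).
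\end{equation}
(For $|\lambda|\le1$ we have $e^{\lambda X_j}\le1+(\lambda+\lambda^2)X_j$, so
$\E e^{\lambda(X-\E X)}\le e^{\lambda^2\mu}$. Apply Markov's inequality with
$\lambda=\pm\delta/2$.)

Here is the main theorem, which is \cite[Theorem~3]{EPV} with its constants made
explicit.

\begin{theorem}\label{thm:main}
Let the network be drawn by rules $1$--$4$, where
\[
s\le0.3e^{-0.4q},\qquad \zeta\le0.1e^{-1.3q}n_{\min},\qquad r\ge6q,\qquad
\max_lr_l\le r/10-1.
\]
With probability at least $1-2r\exp(-e^{-1.5q}n_{\min}/2500)$, both of the
following hold.
\begin{enumerate}[{\rm (a)}]
\item Problem \eqref{eq:LP} has the unique solution $(\bx^*,\bt^*)$.
\item The network satisfies {\bf A2}, {\bf A3} and \eqref{eq:EPV}.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $H_l$ be the set of all receivers in $G_l$ with no neighbor outside $L_l$. A
receiver in $G_l$ belongs to $H_l$ with probability
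\[
\pi_l=(1-q/r)^{r-r_l-1}\in[e^{-1.1q},e^{-0.9q}],
\]
since $e^{-1.1y}\le1-y\le e^{-y}$ for $0\le y\le1/6$ and the exponent lies in
$[0.9r,r]$. Set $\mu=e^{-1.1q}n_{\min}$ and $\kappa=e^{-0.2q}$. Put weight
$\omega_l=\mu/(\pi_ln_l)\le1$ on $H_l$, weight $1$ on $G_0$ and weight $0$
elsewhere.

The $j$th term of $d_i=\sum_jA_{ij}w_j$ depends only on the arcs into $j$, so the
terms are independent and lie in $[0,1]$. For $i\in L_l$, only $H_l$ and $G_0$
contribute. Therefore the influencer $a_l$ and any subordinate $b\in L_l$ have
\begin{equation}\label{eq:means}
\E d_{a_l}=\mu,\qquad
\E d_b=\frac{sr_{\min}}{r_l}\,\mu+\zeta\le s\mu+\zeta,
\end{equation}
and $s\mu+\zeta\le0.4\kappa\mu$ by hypothesis. Apply \eqref{eq:chernoff} with
$\delta=0.04\kappa$ to each of the $r$ senders. With the stated probability, all
influencers $a_l$ and subordinates $b$ satisfy
\begin{equation}\label{eq:event}
0.96\mu\le d_{a_l}\le1.04\mu,\qquad d_b\le0.44\kappa\mu.
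\end{equation}
Theorem~\ref{thm:degree} now gives (a).

Part (b) also follows from \eqref{eq:event}. Since
$d_{a_l}=\omega_l|H_l|=\mu\theta_l/\pi_l$, each $H_l$ is nonempty and
$\rho\ge(0.96/1.04)\kappa>2\beta$, where $\beta=0.46\kappa$. If a subordinate
$b\in L_l$ has $m_b$ neighbors in $H_l$, then, as $0.44<0.46\cdot0.96$,
\[
\omega_lm_b+z_b=d_b\le\beta d_{a_l}=\beta\omega_l|H_l|\le\beta n_{\min}\theta_l.
\]
Hence $m_b\le\beta|H_l|$ and $z_b\le\beta n_{\min}\theta_l$, which gives {\bf A3}
and \eqref{eq:EPV} with every $\beta_l=\beta$.
\end{proof}

\begin{remark}\label{rem:wider}
Recovery needs only a gap between the means in \eqref{eq:means}. Drop the four
hypotheses of Theorem~\ref{thm:main}, let $q<r$, and use the same weights with
$\mu=\min_l\pi_ln_l$. If $\Delta=1-s-\zeta/\mu$ is positive, then taking
$\delta=\Delta/2$ gives {\rm (a)} with probability at least
$1-2re^{-\Delta^2\mu/16}$. Thus any $s<1$ is allowed when $G_0$ is small enough,
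and no bound on $r_l/r$ is required.
\end{remark}

\section{Probabilistic graphical model}
\label{sec:prob}

In the independent cascade model \cite{GLM,KKT}, as specialized in \cite{EPV}, the
network is fixed and each arc delivers its message independently with probability
$p\in(0,1)$. Write $c=1-p$. If $\bx$ is the indicator vector of the chosen senders,
receiver $j$ is missed with probability $c^{(A^T\bx)_j}$. Maximizing the expected
audience therefore amounts to solving
\begin{equation}\label{eq:cascade}
\begin{array}{rl}
\min\limits_{\bx} & g(\bx)=\sum_{j\in V_2}c^{(A^T\bx)_j}\\
{\rm s.t.} & \one^T\bx=k,\quad \zero\le\bx\le\one
\end{array}
\end{equation}
over integer vectors. We call this the {\em integer problem}. Over real vectors,
\eqref{eq:cascade} is its convex {\em relaxation}.

We keep {\bf A1}. Let $\hat n_l$ count the receivers in $G_l$ with no neighbor
outside $L_l$. Let $\alpha_l,\gamma_l\ge0$ be such that every subordinate in $L_l$
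has at most $\alpha_l$ neighbors in $G_l$ and at most $\gamma_l$ elsewhere.

The next theorem is \cite[Theorem~4]{EPV}, with the range $\xi<1/(2k+1)$ enlarged
and with uniqueness added in (b). The two comparisons in its proof, within a group
and between groups, are taken from \cite{EPV}. There each is made twice, using
gradients and KKT conditions for (a) and swaps for (b). An exact identity lets us
make each once.

\begin{theorem}\label{thm:cascade}
Let $0\le\xi<1/(2k-1)$ and $\tau=(1-\xi)/2$. Suppose that for all
$l,m\in\{1,\ldots,k\}$,
\begin{equation}\label{eq:cond}
\hat n_l\ge c^{(1+\xi)/2}(\alpha_m+\gamma_m/c)\qquad\mbox{and}\qquad
n_l-\alpha_l>c^{-k}\gamma_l.
\end{equation}
\begin{enumerate}[{\rm (a)}]
\item In every solution $\bx$ of the relaxation, $x_i\ge\tau$ exactly when $i$ is
an influencer.
\item The integer problem has the unique solution $\bx^*$.
\end{enumerate}
\end{theorem}

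\begin{proof}
Let $\bx$ solve either problem. Since $0<\tau<1$, we may assume $\bx\ne\bx^*$. Call
an influencer $a$ {\em deficient} if $x_a<1$, and a subordinate $b$ {\em active} if
$x_b>0$. Both kinds exist because $\one^T\bx=k$. Take any deficient $a\in L_l$ and
any active $b\in L_m$. Let $0<\epsilon\le\min\{1-x_a,x_b\}$, with $\epsilon=1$ in
the integer problem.

Put $\bu=\bx-\epsilon\be_b$, where $\be_i$ is the $i$th unit vector, and use the
weights $w_j=c^{(A^T\bu)_j}\in[c^k,1]$. For every sender $i$,
\[
g(\bu+\epsilon\be_i)=g(\bu)-(1-c^\epsilon)d_i.
\]
The choice $i=b$ is optimal and the choice $i=a$ is feasible, so $d_a\le d_b$.

If $l=m$, cancelling common neighbors gives
$d_a-d_b\ge(n_l-\alpha_l)c^k-\gamma_l>0$, a contradiction. As the pair was
arbitrary, no group contains both a deficient influencer and an active subordinate.
Thus $\bu$ vanishes on $L_l\setminus\{a\}$, which gives
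$d_a\ge c^{x_a}\hat n_l$, and also $u_{a_m}=1$. The first condition in
\eqref{eq:cond} says $c\alpha_m+\gamma_m\le c^\tau\hat n_l$, so
\[
0<d_a\le d_b\le c^{x_b-\epsilon}(c\alpha_m+\gamma_m)
\le c^{x_b-\epsilon+\tau}\hat n_l\le c^{x_b-\epsilon+\tau-x_a}d_a.
\]
Since $c<1$, it follows that $x_a\ge x_b-\epsilon+\tau$.

In the integer problem this reads $0\ge\tau$, which is false; this proves (b). In
the relaxation, letting $\epsilon\to0$ gives $x_a\ge x_b+\tau$ for every deficient
$a$ and active $b$. So every influencer has value at least $\tau$. If some
subordinate had $x_b\ge\tau$, each deficient influencer would have
$1-x_a\le1-2\tau=\xi$. At most $k-1$ influencers are deficient, so
\[
(1-\xi)/2\le x_b\le\sum_{l=1}^k(1-x_{a_l})\le(k-1)\xi,
\]
contrary to $\xi<1/(2k-1)$. This proves (a).
\end{proof}

\section{Conclusions}

All four theorems of \cite{EPV} follow from comparisons of weighted degrees. In the
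generative model, exact recovery comes down to the two means in \eqref{eq:means}.
The weights depend on the hidden groups, so they serve only in the analysis; the
algorithm is still the linear program \eqref{eq:LP}.

Our weights ignore every receiver in an interest group that has a noise arc. It
would be interesting to know how far Remark~\ref{rem:wider} can be improved for
large $q$ by using these receivers. We have also not addressed two questions raised
in \cite{EPV}: whether the factor $c^{-k}$ in \eqref{eq:cond} can be reduced, and
whether recovery can be proved for forest-fire networks.

\end{document}
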